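# THE MINIMAL PENALTY IN PARTIALLY LINEAR MODEL SELECTION WITH UNBOUNDED REGRESSORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Dong, Gao and Tong (2007) select the regressors of a partially linear model by penalizing an unweighted leave-one-out residual sum of squares. They state that the penalty may diverge at any rate slower than the sample size $T$. We show that it may not, and we find the exact threshold for independent, identically distributed data and a Gaussian kernel whose bandwidth is optimized over a wide range. The errors are homoscedastic and sub-Gaussian, the linear regressors are bounded, and the nonparametric component is bounded together with two derivatives. Its $d$ arguments have a finite moment of order $\nu$. An $o(T)$ penalty per regressor is consistent throughout this class if and only if it is at least of order $T^{d(\nu+2)/\{d(\nu+2)+2\nu\}}$. If the design densities are also bounded and continuous, and that of the relevant regressors has bounded second derivatives, the exact exponent is smaller. The penalty needed for the nonparametric regressors then drops from a power of $T$ to zero at a critical moment order, which is $2+\sqrt6$ when $d=1$. Without global bounds on derivatives, no selection method is consistent.

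*Key words and phrases:* Cross-validation, heavy tails, lower bound, model selection, partially linear model, penalty function.

## 1. Introduction

Leave-one-out cross-validation overfits in linear regression (Shao (1993)), but it selects regressors consistently in kernel regression (Zhang (1991), Cheng and Tong (1992), Vieu (1994) and Yao and Tong (1994)). The reason is the curse of dimensionality: adding one regressor to $d$ relevant ones raises the total smoothing error from order $T^{d/(d+4)}$ to order $T^{(d+1)/(d+5)}$. This argument is carried out on a compact set where the design density is bounded away from zero.

For partially linear models, Bunea (2004) and Xie and Huang (2009) select the linear regressors, and Gao and Tong (2004) select both kinds. Dong, Gao and Tong (2007), hereafter DGT, combine leave-one-out smoothing with the penalty of Zheng and Loh (1995). Their criterion sums over all observations without weighting or trimming, and their assumptions allow unbounded nonparametric regressors. Their main theorem asserts consistency for penalties of any order between $1$ and $T$.

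Tails are known to affect rates of estimation in regression (Kohler, Krzyżak and Walk (2009) and Zhao and Lai (2019)), and to affect likelihood cross-validation for densities (Hall (1987)). A slow rate does not by itself imply a wrong selection, however, because a larger model must first do better than the true one. We know of no earlier result that determines when this happens or what penalty prevents it.

We consider the model
$$Y_t=U_t^\tau\beta+\phi(X_t)+e_t,\qquad t=1,\ldots,T,\tag{1.1}$$
with independent and identically distributed (i.i.d.) observations, $U_t\in R^p$ and $X_t\in R^q$. For the Gaussian kernel and two classes of models defined by a moment condition, we give necessary and sufficient conditions on the penalty, with no logarithmic gap. The examples that prove necessity satisfy the assumptions of DGT, so their Theorem 2.1 does not hold as stated.

Section 2 describes the criterion and states the results. Section 3 presents the examples. All proofs are in the Appendix.

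## 2. The Minimal Penalty

Let $A\subset\{1,\ldots,p\}$ and $D\subset\{1,\ldots,q\}$ be nonempty, and let $X_{tD}$ be the corresponding subvector of $X_t$. Put $K_h(x)=\exp\{-\|x\|^2/(2h^2)\}$. The leave-one-out smoother $W=W(D,h)$ has entries
$$W_{tt}=0,\qquad W_{ts}=\frac{K_h(X_{tD}-X_{sD})}{S_t}\quad(s\ne t),\qquad S_t=\sum_{s\ne t}K_h(X_{tD}-X_{sD}).$$
Write $M=I-W$, let $Y$ be the response vector, and let $U$ be the matrix with rows $U_t^\tau$. The residual sum of squares of DGT is
$$RSS(A,D;h)=\min\{\|M(Y-Ub)\|^2:\ b_i=0\text{ for }i\notin A\}.$$
We allow different penalties for the two kinds of regressors:
$$(\hat A,\hat D,\hat h)=\arg\min_{A,\,D,\,h\in H_{TD}}\big\{RSS(A,D;h)+(\lambda_T|A|+\lambda_T'|D|)\hat\sigma^2\big\}.\tag{2.1}$$
Here $\lambda_T,\lambda_T'\ge0$ are deterministic and $o(T)$. The bandwidth range is $H_{TD}=[h_{\min},1]$, with any $0<h_{\min}\le T^{-1/(2+|D|)}$. The estimate $\hat\sigma^2$ is the $RSS$ of the full model divided by $T-p$. It is computed once, at any bandwidth in $(0,1]$, which may depend on the data.

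**Assumption 2.1.** The observations are i.i.d., and the following hold.

(i) $E[e_t|U_t,X_t]=0$, $E[e_t^2|U_t,X_t]=\sigma^2>0$, and $E[\exp(e_t^2/C)|U_t,X_t]\le2$ for some $C$.

(ii) $U_t$ is bounded, $E\,\mathrm{Cov}(U_t|X_t)$ is positive definite, and $A_*=\{i:\beta_i\ne0\}$ is nonempty.

(iii) $\phi$ is a bounded function of $X_{tD_*}$, and $E\,\mathrm{Var}(\phi(X_t)|X_{tD})>0$ whenever $D\not\supset D_*$.

**Assumption 2.2.** $|D_*|=d$ and $E\|X_{tD_*}\|^\nu<\infty$. The first and second derivatives of $\phi$ are bounded and continuous, and $P(\nabla\phi(X_t)\ne0)>0$.

**Assumption 2.3.** For every $D\supset D_*$, $X_{tD}$ has a bounded continuous density. The density of $X_{tD_*}$ has bounded second derivatives.

Let $\mathcal M_0(d,\nu)$ be the class of models, with any $p$ and $q$, that satisfy Assumptions 2.1 and 2.2. Let $\mathcal M_2(d,\nu)$ be the subclass that also satisfies Assumption 2.3. For the class $\mathcal M_m(d,\nu)$ define
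$$\theta=\frac{\nu}{d+\nu},\qquad a=2+m\theta,\qquad \frac1\rho=\frac1\theta+\frac da .\tag{2.2}$$

**Theorem 2.1.** *Let $m\in\{0,2\}$, $d\ge1$ and $0<\nu<\infty$. Then $P(\hat A=A_*,\hat D=D_*)\to1$ for every model in $\mathcal M_m(d,\nu)$ if and only if both of the following hold:*

(a) $\liminf_{T\to\infty}\lambda_T/T^{1-\rho}>0$;

(b) $\liminf_{T\to\infty}\lambda_T'/T^{1-\rho}>0$ *or* $\rho\ge4/(d+5)$.

*Moreover, $P(\hat D=D_*)\to1$ for every model in the class if and only if* (b) *holds.*

**Remark 2.1.** (i) For $\mathcal M_0(d,\nu)$ we always have $\rho<4/(d+5)$, and
$$1-\rho=\frac{d(\nu+2)}{d(\nu+2)+2\nu}.$$
The penalty $(|A|+|D|)T^{1/2}$ used in the simulations of DGT is therefore consistent on this class exactly when $d=1$ and $\nu\ge2$.

(ii) For $\mathcal M_2(d,\nu)$, the inequality $\rho\ge4/(d+5)$ is equivalent to $4d/\nu+d^2/(d+2\nu)\le1$, that is, to
$$\nu\ge\nu_d=\frac d4\Big\{d+7+\sqrt{(d+7)^2+32}\Big\}.$$
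In particular $\nu_1=2+\sqrt6\approx4.45$ and $\nu_2\approx9.82$. When $\nu\ge\nu_d$, the nonparametric regressors need no penalty. When $\nu<\nu_d$, they need one of larger order than $T^{(d+1)/(d+5)}$.

(iii) In all cases $1-\rho>d/(d+4)$, so a logarithmic penalty never satisfies (a).

Table 2.1. The exponent $1-\rho$.

| Class | $\nu=1$ | $\nu=2$ | $\nu=4$ | $\nu\to\infty$ |
|---|---|---|---|---|
| $\mathcal M_0(1,\nu)$ | 3/5 | 1/2 | 3/7 | 1/3 |
| $\mathcal M_2(1,\nu)$ | 4/7 | 4/9 | 19/55 | 1/5 |
| $\mathcal M_0(2,\nu)$ | 3/4 | 2/3 | 3/5 | 1/2 |
| $\mathcal M_2(2,\nu)$ | 11/15 | 5/8 | 11/21 | 1/3 |

Necessity holds in the following strong form.

**Theorem 2.2.** *If* (a) *fails, there is a model in $\mathcal M_m(d,\nu)$ with $(p,q)=(2,d)$ for which $\limsup P(\hat A\supsetneq A_*)=1$. If* (b) *fails, there is one with $(p,q)=(1,d+1)$ for which $\limsup P(\hat D\supsetneq D_*)=1$.*

*In both models, $\phi$ and the densities of all $X_{tD}$ are infinitely differentiable. The errors are independent of the regressors and may have any nondegenerate centered sub-Gaussian law. With bounded errors, and after rescaling $Y_t$ and $U_t$, both models satisfy all the model assumptions of DGT.*

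DGT require derivatives to be continuous but not bounded. The last result shows that no change of penalty, weighting or method restores consistency in that generality.

**Theorem 2.3.** *No sequence of selectors of $D_*$ is consistent for all models that satisfy the assumptions of DGT. This remains true for i.i.d. data with $p=1$, $q=2$, $X_{t1}$ standard normal, $X_{t2}$ and $Y_t$ bounded, and infinitely differentiable $\phi$ and design density.*

**Remark 2.2.** Theorem 2.1 concerns consistency over a whole class, and a particular design may need a smaller penalty. The examples are fixed distributions for which selection fails along a subsequence of sample sizes. Since they are i.i.d., the necessary conditions carry over to classes of mixing time series that contain them. Sufficiency is proved here only for i.i.d. data.

## 3. Some Examples

At bandwidth $h$, the total squared bias of the true model is at most of order $Th^a$. Its total variance is at most of the order of the number of occupied cubes of side $h$, which can approach $T(Th^d)^{-\theta}$. These bounds balance at $T^{1-\rho}$. In the examples, different parts of the tail rule out different bandwidths, and an irrelevant regressor eases the conflict.

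Fix a smooth $\chi:R^d\to[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. Let $D_*=\{1,\ldots,d\}$. The density of $X_{tD_*}$ is a sum of pieces with widely separated supports, called *islands*. Each island is described in coordinates centered on it.

Stage 0 is one island with density proportional to $\chi^2$, on which $\phi(x)=3+\|x\|^2$. It receives the probability left over by the other stages. Stage $j\ge1$ depends on numbers $\epsilon,\kappa\in(0,1]$ and a large integer $T=T_j$, which are chosen in the Appendix. Put
$$h_0=T^{-\rho/a},\quad G=\epsilon T^{1-\rho},\quad \ell=(\kappa G/T)^{1/4},\quad r=h_0G^{1/d},\quad n_0=\lceil h_0^{-m(1-\theta)}\rceil .$$
The stage has three kinds of islands.

- One *sparse* island has density $(Th_0^d)^{-1}\chi^2(x/r)$ and $\phi=0$.
- For each $i\ge0$ with $w_i=2^ih_0\le\ell$, there are $n_0$ *rippled* islands. They have density $v_i\chi^2(x)\{2+\sin(x_1/w_i)\}$, where $v_i=\epsilon4^{-i}h_0^m$, and $\phi(x)=x_1$.
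- One *oscillating* island has density $\epsilon\chi^2(x)$ and $\phi(x)=\ell^2\sin(x_1/\ell)$.

Fixed smooth cutoffs extend $\phi$ to $R^d$ with bounded first and second derivatives. The three kinds of islands make the bandwidths below $h_0$, between $h_0$ and $\ell$, and above $\ell$ costly, respectively.

In both examples $Y_t=U_{t1}+\phi(X_t)+e_t$, where $U_{t1}$ is an independent random sign.

**Example 3.1.** Let $u(x)=\sin(x_1/\ell)$ on the oscillating island of each stage, and $u=0$ on all other islands. Add the linear regressor
$$U_{t2}=u(X_t)+V_t,$$
where $V_t$ is another independent sign. Its coefficient is zero, but it can absorb part of the smoothing bias.

**Example 3.2.** Let $\zeta_t$ be independent noise with a smooth density supported in $[-1,1]$. Add a nonparametric regressor $Z_t=X_{t,d+1}$, defined on the islands of stage $j$ by
$$Z_t=3j+\begin{cases}\zeta_t&\text{on the initial and oscillating islands},\\ h_0^2\zeta_t&\text{on the sparse island},\\ (J_t\bmod n_1)/n_1+h_0^2\zeta_t&\text{on the rippled islands}.\end{cases}$$
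Here
$$h_1=\frac{T^{-\rho/4}}{\log^2T},\qquad n_1=\Big\lfloor\frac1{2h_1\log T}\Big\rfloor,\qquad \delta=\frac{h_0}{\log T}.$$
The integer $J_t$ is a random rounding of $x_1/\delta$. It equals $k$ with probability $\pi(x_1/\delta-k)$, where $\pi\ge0$ is smooth, is supported in $[-1,1]$, and satisfies $\sum_k\pi(\cdot-k)=1$.

Given $X_{tD_*}$, the variable $Z_t$ is independent of $Y_t$. Including it narrows the smoothing window on the rippled islands and leaves the window wide on the sparse one.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. "With high probability" means with probability tending to one. We write $\phi$, $u$, $V$ and $e$ also for the vectors of sample values, and $\|\cdot\|_F$ for the Frobenius norm. Define
$$L_0(D;h)=\|M\phi\|^2+\sigma^2\|W\|_F^2,$$
$$L(A,D;h)=\min_b\|M\{\phi+U(\beta-b)\}\|^2+\sigma^2\|W\|_F^2,$$
where $b$ is supported in $A$.

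**Lemma A.1.** *For every configuration of $T\ge2$ design points:*

(i) $\|W\|_{op}^2\le C\log T$ *and* $1\le\|W\|_F^2\le T$;

(ii) $\|W\|_F^2$ *is nonincreasing in $h$;*

(iii) *the curve $h\mapsto W$ has length at most $2T^2$ in the entrywise $\ell^1$ norm.*

**Proof.** We use the cone argument of Stone (1977). Cover the space by a bounded number of cones with vertex $X_{sD}$ and angular diameter at most $60^\circ$. Suppose $X_{tD}$ is the $i$th closest point to the vertex in its cone. Each of the preceding $i-1$ points is then at least as close to $X_{tD}$ as the vertex is, so $W_{ts}\le1/i$. The column sums of $W$ are thus at most $C\log T$. Its rows are probability vectors, and (i) follows.

Put $z=1/(2h^2)$. Then $\log S_t(z)$ is convex, so $\sum_sW_{ts}^2=S_t(2z)/S_t(z)^2$ is nondecreasing in $z$. This is (ii). Each off-diagonal $W_{ts}$ is log-concave in $z$, hence unimodal, and so has total variation at most 2. This gives (iii). $\square$

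The next lemma compares the criterion with a loss, in the manner of Li (1987).

**Lemma A.2.** *Under Assumption 2.1, the following hold with high probability, simultaneously for all $A$, $D$ and $h\in(0,1]$.*

(i) $\big|RSS(A,D;h)-\|e\|^2-L(A,D;h)\big|\le C(\log T)^4L(A,D;h)^{1/2}$.

(ii) *If $A\not\supset A_*$ or $D\not\supset D_*$, then $L(A,D;h)\ge cT$.*

(iii) *If $A\supset A_*$ and $D\supset D_*$, then $cL_0(D;h)\le L(A,D;h)\le L_0(D;h)\le CT$.*

**Proof.** Condition on a $\sigma$-field $\mathcal G$ that contains all $X_{tD}$. Let $\mu=\Theta\alpha$ and $\xi=\Xi\eta$, where the matrices $\Theta$ and $\Xi$ have fixed numbers of columns. Suppose $\Theta$ is $\mathcal G$-measurable with bounded entries. Suppose the rows of $\Xi$ are conditionally independent, centered and uniformly sub-Gaussian. We claim that with high probability, for all $h$, $\alpha$ and $\eta$,
$$\Big|\|M\xi\|^2-\|\xi\|^2-\sum_{t,s}W_{ts}^2E[\xi_s^2|\mathcal G]\Big|\le C\|\eta\|^2\|W\|_F\log^2T,\tag{A.1}$$
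$$|\langle M\mu,M\xi\rangle|\le\|\eta\|\{C\|M\mu\|\log T+\|\alpha\|/T\}.\tag{A.2}$$

By homogeneity, take $\alpha$ and $\eta$ to be unit vectors. The Hanson–Wright inequality (Rudelson and Vershynin (2013, Theorem 1.1)) bounds the probability that $\xi^\tau H\xi$ deviates from its mean by more than $x$ by
$$2\exp\{-c\min(x^2/\|H\|_F^2,\ x/\|H\|_{op})\}.$$
Apply it to $H=W^\tau W-2W$, noting that $W$ has zero diagonal and that $\|H\|_F\le C\|W\|_F\sqrt{\log T}$. Apply the sub-Gaussian tail bound to $\langle M^\tau M\mu,\xi\rangle$. For fixed $(h,\alpha,\eta)$, these give (A.1) and (A.2) with failure probability below any prescribed power of $1/T$. By Lemma A.1(iii), the triples $(W,\alpha,\eta)$ have a $T^{-10}$-net of polynomial size. The entries of $\Xi$ are at most $\log T$ in absolute value with high probability, so a union bound proves the claim.

Now let $\mathcal G$ be generated by the $X_{tD}$, and put $\gamma=\beta-b$. Split $\phi+U\gamma$ into its conditional mean $\mu$ and the remainder $\xi$. Take $\alpha=(1,\gamma)$. Take $\eta=\gamma$ if $D\supset D_*$, and $\eta=(1,\gamma)$ otherwise. In either case Assumption 2.1 makes the covariance matrix of a row of $\Xi$ positive definite. Hence $\|\xi\|^2\ge cT\|\eta\|^2$ by the law of large numbers, and the same holds for $\|M\xi\|^2$ by (A.1). Expanding $\|M(\mu+\xi)\|^2$ and using (A.2), we get
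$$\|M(\phi+U\gamma)\|^2\ge cT\{\|\gamma\|^2+1(D\not\supset D_*)\}-1.\tag{A.3}$$
This proves (ii). It also proves the first inequality in (iii), since $\|M\phi\|\le\|M(\phi+U\gamma)\|+C\sqrt T\|\gamma\|$ and $L\ge\sigma^2$. The other inequalities in (iii) are immediate.

Finally let $\mathcal G$ be generated by all the regressors, and take $\xi=e$. Put $l(b)=\|M(\phi+U\gamma)\|^2+\sigma^2\|W\|_F^2$. By (A.3), $1+\|\gamma\|\le C\,l(b)^{1/2}$. Thus (A.1) and (A.2) give, for all $b$,
$$\big|\|M(Y-Ub)\|^2-\|e\|^2-l(b)\big|\le C\,l(b)^{1/2}\log^2T.$$
Minimizing over $b$ proves (i). $\square$

Let $D\supset D_*$ and $k=|D|$, and let $F$ be the law of $X_{tD}$. With $Q$ ranging over a grid of cubes of side $h\le1$, put
$$B_h(x)=\frac{\int K_h(y-x)\{\phi(y)-\phi(x)\}F(dy)}{\int K_h(y-x)F(dy)},\qquad N(h)=\sum_Q\min\{1,TF(Q)\}.$$

**Lemma A.3.** *Suppose that $\phi$ and its first two derivatives are bounded.*

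(i) $EL_0(D;h)\le C\{T\int B_h^2dF+N(h)\}$.

(ii) $\int B_h^2dF\le Ch^2$.

(iii) *If $F$ has a bounded density with bounded second derivatives, then for all $R\ge1$,*
$$\int B_h^2dF\le Ch^2\{h^2R^k+P(\|X_{tD}\|>R)\}.$$

*The constants depend only on $k$, $\sigma^2$ and the stated bounds.*

**Proof.** (i) Condition on $X_{tD}=x\in Q$, and let $n=ES_t\ge cTF(Q)$. The variance of $S_t$ is at most $n$, so $P(S_t<n/2)\le4/n$. The sum
$$\sum_{s\ne t}K_h(X_{sD}-x)\{\phi(X_s)-\phi(x)-B_h(x)\}$$
has mean zero and variance at most $Cn$. Also $\sum_sW_{ts}^2\le\min(1,1/S_t)$. The expected contribution of row $t$ to $L_0$ is therefore at most $2B_h(x)^2+C\min(1,1/n)$. Integration gives (i).

(ii) We use a covering argument as in Devroye and Wagner (1980). For $x\in Q$ we have $\int K_h(y-x)F(dy)\ge cF(Q)$. Also $\sum_Q\sup_{x\in Q}K_h(y-x)^{1/4}\le C$ for all $y$. Hence, for any measurable set $\Omega$,
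$$\int_\Omega\frac{\int K_h(y-x)^{1/2}F(dy)}{\int K_h(y-x)F(dy)}F(dx)\le C\int e^{-\mathrm{dist}(y,\Omega)^2/(8h^2)}F(dy).\tag{A.4}$$
Now $K_h(y-x)\{\phi(y)-\phi(x)\}^2\le Ch^2K_h(y-x)^{1/2}$. By Jensen's inequality,
$$\int_\Omega B_h^2dF\le Ch^2\int e^{-\mathrm{dist}(y,\Omega)^2/(8h^2)}F(dy).\tag{A.5}$$
Take $\Omega=R^k$.

(iii) Write the density as $f=g^2$ with $g\ge0$. Taylor's formula and $f\ge0$ give Glaeser's inequality $\|\nabla f\|^2\le Cf$, so $g$ is Lipschitz. Suppose $g(x)\ge C_0h$, with $C_0$ large. Then the denominator of $B_h(x)$ is at least $ch^kg(x)^2$, and
$$|f(x+hz)-f(x)|\le Chg(x)(1+\|z\|^2).$$
By the symmetry of the kernel, the numerator is at most $Ch^{k+2}g(x)$ in absolute value. Thus $B_h(x)^2f(x)\le Ch^4$, and such points in the ball $\|x\|\le2R$ contribute at most $Ch^4R^k$.

Let $\Omega$ be the rest of that ball. Then $f(y)\le C\{h+\mathrm{dist}(y,\Omega)\}^2$, so (A.5) gives the same bound. For $\Omega=\{\|x\|>2R\}$, (A.5) gives $Ch^2\{P(\|X_{tD}\|>R)+h^2\}$. $\square$

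**Lemma A.4.** *Let Assumptions 2.1 and 2.2 hold. Let $D\supset D_*$ and $k=|D|$, and suppose $X_{tD}$ has a bounded continuous density. With high probability, for all $h\in(0,1]$,*
$$L_0(D;h)\ge c\max\{T^{k/(k+4)},\,Th^4\}.$$

**Proof.** There is a ball on which the density and some directional derivative of $\phi$ are bounded away from zero. Call $t$ central if $X_{tD}$ lies in the concentric ball of half the radius. With high probability there are at least $cT$ central indices.

Put $h_*=T^{-1/(k+4)}$. Apply Bernstein's inequality conditionally on $X_{tD}$, and take a union bound over $t$ and the dyadic multiples of $h_*$. With high probability, for all $h\in[h_*,1]$:

- $S_t\le CTh^k$ for every $t$;
- every central $t$ has at least $cTh^k$ neighbors $s$ within distance $h$ such that $|\phi(X_s)-\phi(X_t)|\ge ch$.

By the symmetry of $K_h$,
$$\sum_tS_t\phi(X_t)(M\phi)_t=\frac12\sum_{t,s}K_h(X_{tD}-X_{sD})\{\phi(X_t)-\phi(X_s)\}^2\ge cT^2h^{k+2}.$$
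The left side is at most $CT^{3/2}h^k\|M\phi\|$. Hence $\|M\phi\|^2\ge cTh^4$ for $h\ge h_*$.

At $h=h_*$, each central row has $\sum_sW_{ts}^2\ge c/(Th_*^k)$, so $\|W\|_F^2\ge cT^{k/(k+4)}$. Lemma A.1(ii) extends this bound to $h\le h_*$. $\square$

**Proof of Theorem 2.1.** Necessity follows from Theorem 2.2, which is proved below. For sufficiency, put
$$\Psi(z)=\inf_{R\ge1}\{zR^d+P(\|X_{tD_*}\|>R)\}.$$
The tail probability is $o(R^{-\nu})$. Taking $R$ to be a small multiple of $z^{-1/(d+\nu)}$ shows that $\Psi(z)=o(z^\theta)$ as $z\to0$.

For $D=D_*$ we have $N(h)\le CT\Psi(1/(Th^d))$. By Lemma A.3, $\int B_h^2dF$ is at most $Ch^2$ when $m=0$, and at most $Ch^2\Psi(h^2)$ when $m=2$. The bandwidth $h_0=T^{-\rho/a}$ satisfies
$$h_0^a=(Th_0^d)^{-\theta}=T^{-\rho}.$$
For fixed $z\in(0,1)$, the point $zh_0$ lies in $H_{TD_*}$ for large $T$, and $\limsup EL_0(D_*;zh_0)/T^{1-\rho}\le Cz^2$. Therefore
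$$\min_{h\in H_{TD_*}}L_0(D_*;h)=o_P(T^{1-\rho}).\tag{A.6}$$

Lemma A.2(i) gives, with high probability and for all candidates,
$$L/2-C\log^8T\le RSS-\|e\|^2\le2L+C\log^8T.\tag{A.7}$$
In particular $c\le\hat\sigma^2\le C$ with high probability. The minimized $RSS$ of the true pair is at most $\|e\|^2+o_P(T^{1-\rho})$. We compare it with the other candidates.

A candidate that omits a relevant regressor has $RSS\ge\|e\|^2+cT$. It loses because the penalties are $o(T)$. This step uses neither (a) nor (b).

Every other candidate contains the true pair and has $RSS\ge\|e\|^2-C\log^8T$. If $A\supsetneq A_*$, it loses under (a). If $D\supsetneq D_*$, it loses when $\liminf\lambda_T'/T^{1-\rho}>0$.

Suppose finally that $D\supsetneq D_*$ and $\rho\ge4/(d+5)$, which forces $m=2$. Lemmas A.2(iii) and A.4 give
$$RSS-\|e\|^2\ge cT^{(d+1)/(d+5)}\ge cT^{1-\rho},$$
so the candidate loses for any nonnegative penalties. $\square$

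**Proof of Theorem 2.2.** The stages are built in succession, as in the slow-convergence examples of Devroye (1982). At stage $j$ we choose $\epsilon$, then $\kappa$, then $T=T_j$.

In Steps 1–5, $c$ and $C$ do not depend on $j$, while $C_j\ge1$ depends only on the earlier stages. Limits are taken as $T\to\infty$ with the previous choices fixed, and are uniform over the later stages.

The definitions give $Th_0^d=h_0^{-m-2/\theta}$, and hence
$$Tn_0v_iw_i^2\asymp G,\qquad Tv_iw_i^d\ge\frac{\epsilon}{h_0},\qquad n_0h_0^{-d}\le2T^{1-\rho}h_0^{2d/\nu}.\tag{A.8}$$
There are $O(\log T)$ values of $i$. Since $a<4$, both $h_0/\ell$ and $h_0/h_1$ tend to zero at polynomial rates.

*Step 1. Placement.* We require the distance between any two islands to exceed the larger of their diameters by at least 4. Put stage $j$ in the orthant $[R_j,\infty)^d$, where $R_j\ge j$ is large enough to clear the earlier stages.

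Arrange the oscillating island and then the rippled islands, in increasing order of $i$, on a lattice. Do this so that the $n$th island is within $C(R_j+n^{1/d})$ of the origin. By (A.8), $r^d/(n_0\log T)\to\infty$. The sparse island can therefore be placed beyond the others and within $Cr$ of the origin.

We have $n_0^{1+\nu/d}h_0^m\le C$ and $r^\nu G/T\le\epsilon$. Thus the stage has probability at most $C\epsilon$. Its contribution to $E\|X_{tD_*}\|^\nu$ is at most
$$C\epsilon R_j^\nu\sum_{i\ge0}4^{-i}(i+2)^{\nu/d}\le C\epsilon R_j^\nu.$$
Take $\epsilon=c_0e^{-j^2}R_j^{-\nu}/T_{j-1}$, with $c_0$ small and $1=T_0<T_1<\cdots$. The moment is then finite, and stage 0 has probability at least $1/2$. The stages after $j$ have total probability at most $e^{-j}/T_j$.

The density of $X_{tD_*}$ is smooth and bounded. If $m=2$, its second derivatives are bounded because $v_i\le w_i^2$. In that case it is also $O(h_0^2)$ on the sparse and rippled islands, so the joint density in Example 3.2 is bounded. Stage 0 ensures Assumption 2.1(iii) and a nonzero gradient. Both examples therefore belong to $\mathcal M_m(d,\nu)$.

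*Step 2. Separation.* With probability at least $1-e^{-j}-o(1)$, no observation falls in a later stage and every island of the stages up to $j$ contains at least two observations.

On this event, for $h\le1/\log T$, the total weight that a row of $W$ gives to other islands is at most $Te^{-\log^2T}$. The same bound holds for the weights defining $B_h$ on these islands, since each has probability at least $1/T$. It also holds when $Z_t$ is included, since $Z_t$ varies by at most 3 on an island.

These errors are smaller than every power of $1/T$, so we may treat the islands separately. The later stages contribute $O(1)$ to the bound in Lemma A.3(i).

*Step 3. Lower bounds for the true model.* We show that on the event of Step 2, apart from an event of probability $o(1)$,
$$L_0(D_*;h)\ge c_1G\qquad(0<h\le\ell),\tag{A.9}$$
$$\sum_{t\in O}(Mu)_t^2\ge c\,\epsilon T\qquad(\ell\le h\le1/\log T).\tag{A.10}$$
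Here $O$ indexes the observations on the oscillating island of stage $j$.

First consider the cubes of side $h_0$ that meet the sparse island. There are at most $CG$ of them. Their counts $N_Q$ have mean at most one, and at least $cG$ of the counts have mean exactly one. Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)), so nondecreasing functions of different counts have nonpositive covariance. By Chebyshev's inequality, with high probability $\sum N_Q^2\le CG$ and at least $cG$ cubes have $N_Q\ge2$.

At $h=h_0$, the sum of $S_t$ over this island is at most $C\sum N_Q^2+o(1)\le CG$. An observation that shares its cube has $\sum_sW_{ts}^2\ge c/S_t^2$. Jensen's inequality now gives $\|W\|_F^2\ge cG$. By Lemma A.1(ii), (A.9) holds for $h\le h_0$.

Next let $h\in[w,2w]$ with $w=w_i$. Let $x\in[-1/2,1/2]^d$ lie on a rippled island with this wavelength. Gaussian integration gives, up to a negligible error,
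$$B_h(x)=\frac{(h^2/w)\,e^{-h^2/(2w^2)}\cos(x_1/w)}{2+e^{-h^2/(2w^2)}\sin(x_1/w)}.$$
Given $X_{tD_*}=x$, the mean of $S_t$ is of order $n=Tv_iw^d\ge\epsilon/h_0$. The summands in the numerator of $(M\phi)_t$ are $O(w)$, and their total variance is $O(nw^2)$. Bernstein's inequality, with a union bound over $t$ and a polynomially fine grid of bandwidths, shows that $(M\phi)_t=-B_h(x)+o(w)$ uniformly.

With high probability, for every $i$, at least $cTn_0v_i$ such observations have $|\cos(x_1/w_i)|\ge1/2$. Hence $\|M\phi\|^2\ge cTn_0v_iw_i^2\ge cG$. The intervals $[w_i,2w_i]$ cover $[h_0,\ell]$, which completes (A.9).

For observations in the central cube $[-1/2,1/2]^d$ of the oscillating island, the same argument gives
$$(Mu)_t=\{1-e^{-h^2/(2\ell^2)}\}u(X_t)+o(1),$$
uniformly for $h\in[\ell,1/\log T]$. This proves (A.10).

*Step 4. The true model prefers a bandwidth above $\ell$.* We apply Lemma A.3(i) at $h=j\ell$. By Lemma A.3(iii), the earlier stages and the oscillating island contribute at most $C_jTh^4$ to $T\int B_h^2dF$. The sparse island has no bias.

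On a rippled island, suppose $\chi(x)\ge C_0h$. The denominator of $B_h(x)$ is at least $cv_ih^d\chi(x)^2$. As in Lemma A.3(iii), the part $2v_i\chi^2$ of the density contributes at most $Cv_ih^{d+2}\chi(x)$ to the numerator.

For the oscillatory part of the density, integrate by parts twice in $y_1$. Since
$$|\partial_1^k\chi^2(y)|\le Ch^{-k}\chi(x)^2(1+\|y-x\|/h)^2,\qquad k=0,1,2,$$
this part contributes at most $Cv_iw_i^2h^{d-1}\chi(x)^2$. Thus $|B_h(x)|\le C\{h^2/\chi(x)+w_i^2/h\}$.

By (A.5), the points with $\chi(x)<C_0h$ contribute at most $Cv_ih^4$ to $\int B_h^2dF$. In total, the rippled islands contribute to $T\int B_h^2dF$ at most
$$CT\sum_in_0v_i(h^4+w_i^4/h^2)\le CTh^4+CG/j^2.$$
Moreover, by (A.8),
$$N(h)\le C_jh^{-d}+CG(h_0/h)^d+Cn_0h^{-d}\log T=o(G).$$
Since $Th^4=j^4\kappa G$, the choice $\kappa=1/(C_jj^6)$ gives, for large $T$,
$$EL_0(D_*;j\ell)\le CG/j^2.\tag{A.11}$$

*Step 5. The enlarged model in Example 3.2.* Here $\rho<4/(d+5)$. Let $D_+=\{1,\ldots,d+1\}$, and apply Lemma A.3(i) at $h=h_1$.

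The earlier stages and the oscillating island have fixed, smooth, compactly supported joint densities. They contribute at most $C_j(Th_1^4+h_1^{-d-1})$, which is $o(T^{1-\rho})$ because $\rho(d+5)<4$. The sparse island has no bias and meets at most $CG(h_0/h_1)^d=o(G)$ cubes.

Consider two points on one rippled island, with labels $J$ and $J'$.

- If $J=J'$, their values of $\phi$ differ by at most $2\delta$.
- If $J\not\equiv J'\pmod{n_1}$, their last coordinates differ by at least $1/n_1-2h_0^2\ge h_1\log T$.
- If $J\equiv J'$ but $J\ne J'$, their first coordinates differ by at least $(n_1-2)\delta\ge h_1\log T$. This uses $h_1^2\le h_0/\log^4T$, which holds because $a\ge2$.

In every case $K_h(y-x)\{\phi(y)-\phi(x)\}^2\le C\delta^2K_h(y-x)^{1/2}$. By Jensen's inequality and (A.4), the rippled islands contribute at most $CT\sum_in_0v_i\delta^2\le CG/\log^2T$ to the bias term.

Each label on each island occupies at most $Ch_1^{1-d}$ cubes. These islands therefore meet at most $Cn_0h_0^{-d}\log^2T=o(T^{1-\rho})$ cubes, by (A.8). Hence
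$$EL_0(D_+;h_1)=o(T^{1-\rho}).\tag{A.12}$$

*Step 6. Comparison.* Put $\Gamma=\epsilon^2\kappa G$, which is a fixed multiple of $T^{1-\rho}$ at stage $j$. Let $\lambda_T^\circ$ denote $\lambda_T$ in Example 3.1 and $\lambda_T'$ in Example 3.2. Since $\liminf\lambda_T^\circ/T^{1-\rho}=0$, we can choose an arbitrarily large $T=T_j$ with
$$\lambda_T^\circ\le\Gamma/j,\qquad \Gamma\ge T^{1-\rho}/\log T.$$
Take it large enough that the preceding estimates hold and that the $o(1)$ failure probabilities total at most $1/j$. In Example 3.2, require also that the expectation in (A.12) be at most $\Gamma/j^2$.

The model is now fixed. We let $j\to\infty$ and apply Lemmas A.2 and A.4 to it along the sequence $T_j$. All statements below hold with probability tending to one. Lemma A.4 gives
$$L_0(D_*;h)\ge cT/\log^4T\qquad(1/\log T\le h\le1).\tag{A.13}$$
Candidates that omit a relevant regressor lose, as shown in the proof of Theorem 2.1.

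Consider Example 3.2. On the oscillating island $\phi=\ell^2u$, and $\epsilon T\ell^4\ge\Gamma$. Thus (A.9), (A.10) and (A.13) give $\inf_hL_0(D_*;h)\ge c\Gamma$. Markov's inequality gives $L_0(D_+;h_1)\le\Gamma/j$, and $h_1\in H_{TD_+}$. By Lemma A.2(iii) and (A.7), adding $Z_t$ lowers the minimized $RSS$ by at least $c\Gamma$. It raises the penalty by at most $C\Gamma/j$. Hence $\hat D=D_+$.

Consider Example 3.1. Let $\bar h$ minimize $L_0(D_*;h)$ over $H_{TD_*}$, with minimum $\bar L$. By (A.11), $\bar L<c_1G$. Then (A.9) and (A.13) force $\ell<\bar h<1/\log T$.

Write $U_{(1)}$ and $U_{(2)}$ for the columns of $U$. Apply (A.1) and (A.2) with $\xi=U_{(1)}$. For all $h$,
$$L(\{1\},D_*;h)=L_0(D_*;h)-\frac{\langle MU_{(1)},M\phi\rangle^2}{\|MU_{(1)}\|^2}\ge\bar L-C\log^2T.$$

On every oscillating island $\phi$ is a positive multiple of $u$, and $u$ vanishes on the other islands. By Step 2, no island makes a non-negligible negative contribution to $\langle Mu,M\phi\rangle$. At $\bar h$, (A.10) therefore gives
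$$\langle Mu,M\phi\rangle\ge c\,\epsilon T\ell^2=c\sqrt{T\Gamma}.$$
By (A.2), $|\langle MV,M\phi\rangle|\le C\sqrt G\log T=o(\sqrt{T\Gamma})$. Since $\|MU_{(2)}\|^2\le16T$, we obtain
$$L(\{1,2\},D_*;\bar h)\le\bar L-\frac{\langle MU_{(2)},M\phi\rangle^2}{\|MU_{(2)}\|^2}\le\bar L-c\Gamma.$$
By Lemma A.2(i), passing from $L$ to the minimized $RSS$ changes this comparison by $O(\sqrt G\log^8T)=o(\Gamma)$. The extra penalty is at most $C\Gamma/j$. Hence $\hat A=\{1,2\}$.

*Step 7. The assumptions of DGT.* Assumption numbers in this step are theirs. Assumptions 2.1, 2.2, A.1 and A.5 follow from the independence of $U_{t1}$, $V_t$, $e_t$ and $X_t$, together with the form of $\phi$ on stage 0. The Gaussian kernel satisfies A.2.

Assumption 2.3 requires $E[\phi(X_t)|X_{ti}]$ to be non-affine for each $i\notin D_*$. It is vacuous in Example 3.1. In Example 3.2, $E[\phi(X_t)|Z_t]$ is a constant exceeding 3 on the range of stage 0 and is at most 2 on the other stages, so it is not affine.

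Every coordinate of $X_t$ tends to infinity with the stage. Each marginal density is thus a locally finite sum of smooth functions, and each conditional mean is smooth where the density is positive. This gives A.3, with its compact set a small cube in stage 0.

With bounded errors, A.4 holds after multiplying $Y_t$ and $U_t$ by small constants. Such a rescaling does not change (2.1). $\square$

**Proof of Theorem 2.3.** We hide a variable in the fine structure of a regressor, a device used by Shah and Peters (2020) for conditional independence testing. We then repeat this along the tail.

Suppose a consistent selector $\tilde D$ exists. Let $Y=U+\phi+e$, where $U$ and $e$ are independent signs. Let $X_1$ be standard normal, and let $\zeta$ be independent noise with a smooth density supported in $[-1/4,1/4]$. For bounded smooth functions $g$ and $\phi$ of $x_1$, let $P(g,\phi)$ be the model with $X_2=g(X_1)+\zeta$.

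Start from compactly supported $g_0$ and $\phi_0$ such that $\max g_0=3$, $0\le\phi_0\le2$, and $\phi_0=2$ on the support of $g_0$. Put $T_0=1$.

At stage $j$, take a unit interval to the right of all earlier supports. Its left endpoint $z_j\ge j$ is chosen so that $P(X_1\ge z_j)\le1/(jT_{j-1})$. Take smooth $[0,1]$-valued functions $\psi_0$ and $\psi_1\not\equiv0$ supported in this interval, with $\psi_0=1$ on the support of $\psi_1$. With $\omega$ an independent sign, let $P_j'$ be the model
$$X_2=g_{j-1}(X_1)+\omega\psi_0(X_1)+\zeta,\qquad Y=U+\phi_{j-1}(X_1)+\omega\psi_1(X_1)+e.$$
On the support of $\psi_1$ we have $X_2=\omega+\zeta$, so $\omega$ is a smooth function of $X_2$ there. Thus $P_j'$ is a smooth model with $D_*=\{1,2\}$. Choose $T_j>T_{j-1}$ such that $P_j'(\tilde D=\{1,2\})\ge1-1/j$ at sample size $T_j$.

Divide the interval into $n$ equal cells and attach an independent sign to each. Let $\omega_n(x)$ be a smooth function, bounded by one, that equals the sign of each cell on all but a fraction $1/n$ of that cell. Put
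$$g_j=g_{j-1}+\omega_n\psi_0,\qquad \phi_j=\phi_{j-1}+\omega_n\psi_1.$$
Unless two observations share a cell or one falls in an excluded fraction, the observed values of $\omega_n$ are independent signs. Averaged over the signs, the law of the sample under $P(g_j,\phi_j)$ is therefore within $CT_j^2/n$ of its law under $P_j'$ in total variation. For large $n$, some choice of signs makes $\tilde D=\{1,2\}$ with probability at least $1-2/j$. Fix that choice.

The limits $g$ and $\phi$ are bounded and smooth, and $P(g,\phi)$ has $D_*=\{1\}$. A sample of size $T_j$ meets the later intervals with probability at most $1/j$. Hence, in this model, $\tilde D=\{1,2\}$ with probability at least $1-3/j$ at sample size $T_j$.

It remains to check that $P_j'$ and $P(g,\phi)$ satisfy the assumptions of DGT after a common rescaling. Smoothness of the density of $X_2$, and of conditional means given $X_2$, follows from the convolution with $\zeta$. In $P(g,\phi)$, we have $E[\phi|X_2]=2$ on $\{X_2>2\}$ while $E\phi<2$, so this conditional mean is not affine. The other assumptions follow as in Step 7. This contradicts the consistency of $\tilde D$. $\square$
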